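# Every Effectively Closed Compact Convex Set Is the Feasible Region of a Multivariate Stochastic Dominance Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs with a multivariate second-order stochastic dominance constraint, where dominance is required for all concave non-decreasing utility functions. The data are rational and consist of finitely many scenarios, each perturbed by a multiple of one scalar noise variable. Without noise, the feasible region is a polyhedron. With uniform noise and three criteria, or Gaussian noise and four, we show that the compact feasible regions are exactly the compact convex sets whose complement can be enumerated by an algorithm. With four criteria, all these sets arise for any noise that has finite variance and a density bounded away from zero on an interval. Consequently, exact dominance is undecidable, even between finite Gaussian mixtures in $\mathbb R^4$ with covariance matrices of rank at most one, and optimal values need not be computable. In contrast, under uniform noise the polyhedral dominance constraints of Homem-de-Mello and Mehrotra define semialgebraic sets that can be computed from the data.

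**Key Words:** Linear Programming, Stochastic Dominance, Convex Order, Gaussian Mixtures, Universality, Undecidability

## 1 Introduction

Second-order stochastic dominance expresses a preference shared by all risk-averse decision makers. For integrable random vectors $X,Y$ in $\mathbb R^m$, one writes $X\succeq_{(2)}Y$ if

$$\mathbb E[u(X)]\ \ge\ \mathbb E[u(Y)]\qquad\text{for all concave non-decreasing }u:\mathbb R^m\to\mathbb R. \tag{1}$$

When $m=1$, it is enough to test the functions $u(y)=\min\{y-t,0\}$, $t\in\mathbb R$. This reduction underlies the theory of optimization with dominance constraints begun by Dentcheva and Ruszczyński (2003).

For several criteria, Dentcheva and Ruszczyński (2009) and Homem-de-Mello and Mehrotra (2009) compare weighted sums instead. Given a polyhedron $\mathcal P$ of weights, the latter authors write $X\succeq_{(\mathcal P)}Y$ if $v^TX\succeq_{(2)}v^TY$ for every $v\in\mathcal P$. One reason they give for this choice, in their Section 2.1, is that no simple test for (1) was known. They also name continuous distributions as the next case to be studied.

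For finite supports, the coupling theorem of Strassen (1965) turns (1) into a linear program, and Armbruster and Luedtke (2015) developed optimization models on this basis. For continuous distributions, criteria are known for special families. Jourdain and Pagès (2025) study the convex order between a Gaussian law and a Gaussian mixture. Guéant (2026) settles the comparison of a centered Gaussian with a mixture of two centered Gaussians, and describes the search for tractable general criteria as an outstanding challenge.

In this paper we show that no algorithmic criterion for (1) exists once a single continuous noise variable is added to the finite-scenario model. We obtain this from a complete description of the compact feasible regions that such constraints define.

**Definition 1** *A real random variable $\zeta$ is* admissible *if it has finite variance and a density that is bounded below by a positive constant on some interval. It is* computable *if an algorithm approximates $\mathbb E[\zeta]$ and $\mathbb E[(\zeta-t)_+]$, $t\in\mathbb Q$, to any requested precision.*

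The standard uniform, Gaussian and exponential laws have both properties. A *$\zeta$-model* with $m$ criteria and $n$ variables consists of an outcome and a benchmark of the form

$$X(x)=A^jx+b^j+\zeta r^j\ \text{ with probability }p_j,\qquad Y=c^l+\zeta\tilde r^l\ \text{ with probability }q_l. \tag{2}$$

There are finitely many scenarios $j$ and $l$, drawn independently of $\zeta$. The $m\times n$ matrices $A^j$, the vectors and the probabilities are all rational. The associated uncertain linear program is

$$\min\ d^Tx\qquad\text{s. t. }\ X(x)\succeq_{(2)}Y. \tag{GULP}$$

A set $K\subseteq\mathbb R^n$ is *effectively closed* if some algorithm lists open rational boxes whose union is $\mathbb R^n\setminus K$. This is a very weak requirement. For example, it holds for the solution set of any recursively enumerable system of non-strict rational linear inequalities.

**Theorem 1**

1. *Let $\zeta$ be admissible. Let $m=4$, or let $m=3$ and $\zeta$ be bounded. Every compact, convex, effectively closed set $K\subset\mathbb R^n$ is the feasible region of* (GULP) *for some $\zeta$-model with $m$ criteria, in which $\mathbb E[X(x)]=\mathbb E[Y]$ for all $x$. For fixed $\zeta$, the model can be computed from a bound on $K$ and a program listing its complement.*
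2. *If $\zeta$ is admissible and computable, the feasible region of every $\zeta$-model is convex and effectively closed.*

The representation is exact and uses no auxiliary variables. The number of criteria depends on neither $n$ nor $K$, and the noise terms do not depend on $x$. To our knowledge, neither this representation nor the resulting undecidability of (1) has been published before.

Several ingredients of the proof are borrowed. The passage from Diophantine equations to matrix products is standard in the theory of rational series (Salomaa and Soittola, 1978). The link between matrix products and dilation equations, and the Fourier uniqueness argument, come from wavelet theory (Daubechies and Lagarias, 1991, 1992). That equality for a convex test function confines martingale couplings is the principle behind the decomposition of De March and Touzi (2019). The new step is to realize systems of dilation equations by couplings between laws of the form (2) in a fixed dimension.

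Theorem 1 is in the spirit of the universality theorem of De Loera and Onn (2006) for transportation polytopes. Effectively closed convex sets also appear in a recent classification for entropy and rank inequalities (arXiv:2612.24922). A self-similar encoding of words is used in a recent undecidability theorem for mixed volumes (arXiv:2612.47584).

The proof proceeds through two intermediate descriptions of $K$. Section 2 describes $K$ by dilation equations, and Section 3 converts these into a planar network. Section 4 builds the dominance constraint. Section 5 gives examples and a comparison with polyhedral dominance, and Section 6 concludes. The short proof of part 2 of Theorem 1 is in the Appendix.

## 2 Convex Sets and Dilation Equations

Throughout Sections 2–4, $K$ is as in Theorem 1 and $K\subseteq Q:=[-R,R]^n$, where $R\ge1$ is an integer.

### 2.1 Products of Matrices

We use the theorem of Davis, Putnam, Robinson and Matiyasevich (see Matiyasevich 1993). It states that for every recursively enumerable $H\subseteq\mathbb Z^{n+1}$ there is an integer polynomial $\Phi$ such that $a\in H$ if and only if $\Phi(a,z)=0$ for some integer vector $z$. The polynomial can be computed from a program enumerating $H$.

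For matrices $M_i$ and a word $w=i_1\cdots i_k$, let $M_w:=M_{i_1}\cdots M_{i_k}$. The empty word gives the identity.

**Lemma 1** *There are rational square matrices $M_1,\dots,M_{B-1}$ with $\|M_i\|_{\infty\to\infty}\le1$, a rational vector $\eta$ and a rational affine map $v$ such that, for every $x\in\mathbb R^n$,*

$$x\in K\iff|\eta^TM_wv(x)|\le1\ \text{ for every word }w. \tag{3}$$

**Proof:** Let $H\subseteq\mathbb Z^{n+1}$ contain the coefficient vectors of the inequalities defining $Q$. Include also every $a$ for which $Q\cap\{x:a^T(1,x)\le0\}$ is covered by finitely many of the listed boxes. Covering by a given finite list is decidable, so $H$ is recursively enumerable. Strict separation and compactness give

$$K=\{x: a^T(1,x)\ge0\ \text{ for all }a\in H\}.$$

Take $\Phi$ as above and define

$$G_x(a,z):=a^T(1,x)+R\,\|a\|_2^2\,\Phi(a,z)^2 .$$

For $x\in Q$ and integer $a$ we have $|a^T(1,x)|\le R\|a\|_1\le R\|a\|_2^2$. Hence, if $x\in K$, then $G_x\ge0$ at every integer point, whether or not $\Phi$ vanishes there. If $x\notin K$, then $G_x<0$ at some integer zero of $\Phi$.

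Let $V$ be the space of polynomials in $(a,z)$ of degree at most $2+2\deg\Phi$, normed by the largest absolute coefficient. Let $S_1,\dots,S_{B-1}$ be the operators on $V$ that shift one variable by $1$ or by $-1$. Choose a rational $\theta>0$ with $\|\theta S_i\|\le1$ for all $i$ and $\|\theta G_x\|\le1$ for all $x\in Q$. On $\mathbb R\times V$ put

$$M_i(t,G):=(t,\theta S_iG),\qquad v(x):=(1,\theta G_x),\qquad \eta^T(t,G):=t-G(0).$$

Then $\eta^TM_wv(x)=1-\theta^{|w|+1}G_x(a_w,z_w)$, where $(a_w,z_w)$ is the sum of the shifts in $w$. Every integer point is such a sum. If $x\in K$, all these numbers lie in $[0,1]$. If $x\notin K$, one of them exceeds $1$. $\square$

### 2.2 A System of Dilation Equations

Let $\mathcal L$ be the space of functions $h$ on $\mathbb R$ with $\int(1+|s|)|h(s)|\,ds<\infty$. Relations between functions are understood almost everywhere. The *moments* of $h$ are its zeroth moment $\int h$ and its first moment $\int sh(s)\,ds$.

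**Definition 2** *Consider a homogeneous linear system for finitely many unknown functions in $\mathcal L$, one of which is marked. The system* encodes *$K$ if the following conditions hold.*

- **(E1)** *The only solution all of whose components have both moments zero is the zero solution.*
- **(E2)** *There are bounded solutions $h^x$, depending affinely on $x\in\mathbb R^n$, that vanish outside a common bounded interval. Their zeroth moments are rational constants, and their first moments are rational affine functions of $x$.*
- **(E3)** *The marked component of $h^x$ is non-negative if and only if $x\in K$.*

With the data of Lemma 1, consider scalar functions $\chi,f_*$ and vector functions $\Psi,f$ satisfying

$$\begin{aligned}
\chi(s)&=\chi(2s)+\chi(2s-1),\\
\Psi(s)&=\Psi(2s)+2\Psi(2s-1)+\Psi(2s-2),\\
f(s)&=\Psi(2Bs)+\sum_{i=1}^{B-1}M_if(Bs-i),\\
f_*(s)&=\chi(s)+\eta^Tf(s).
\end{aligned} \tag{4}$$

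**Lemma 2** *System* (4)*, with $f_*$ marked, encodes $K$.*

**Proof:** Suppose that all moments vanish. Let $h$ be $\chi$ or a component of $\Psi$, and let $\mathcal Fh$ be its Fourier transform. The first two equations give $|\mathcal Fh(t)|\le2|\mathcal Fh(t/2)|$. The moment conditions give $\mathcal Fh(t)=o(|t|)$ at zero. Thus $|\mathcal Fh(t)|\le2^k|\mathcal Fh(2^{-k}t)|\to0$, and $h=0$. The third equation now yields

$$\int\|f(s)\|_\infty\,ds\le\frac{B-1}{B}\int\|f(s)\|_\infty\,ds,$$

so $f=0$ and $f_*=0$. This proves (E1).

The function $\psi:=\mathbf 1_{[0,1)}-\mathbf 1_{[1,2)}$ satisfies the second equation, as one checks on the four intervals of length $1/2$ in $[0,2)$. Define $\psi_\emptyset(s):=\psi(2Bs)$ and $\psi_{iw}(s):=\psi_w(Bs-i)$. Let $J_w\subset[0,1)$ be the interval of numbers whose base-$B$ expansion begins with $w$ followed by $0$. Then $\psi_w$ equals $1$ on one half of $J_w$, equals $-1$ on the other half, and vanishes elsewhere. The intervals $J_w$ are disjoint because the letters are non-zero. Hence

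$$\chi=\mathbf 1_{[0,1)},\qquad \Psi=v(x)\psi,\qquad f=\sum_wM_wv(x)\psi_w,\qquad f_*=\chi+\eta^Tf$$

is a bounded solution, supported in $[0,2]$ and affine in $x$.

The zeroth moments are $1,0,0,1$, respectively. Since $\int s\psi(s)\,ds=-1$, the first moment $\bar f$ of $f$ satisfies

$$\Big(I-B^{-2}\sum_iM_i\Big)\bar f=-(2B)^{-2}v(x).$$

The matrix on the left is rational and invertible, which proves (E2). Finally, $f_*$ takes the two values $1\pm\eta^TM_wv(x)$ on $J_w$ and equals $\chi$ outside these intervals. So (E3) follows from (3). $\square$

## 3 A Planar Network for the Dilation Equations

A *network* is a finite multigraph in which every node has degree three. A *flow* assigns a function $h_j\in\mathcal L$ to each half-edge $j$, regarded as an inflow to its node. Each node is of one of two types, and imposes the corresponding equation on its three half-edges:

$$\text{adder: }\ h_1+h_2+h_3=0,\qquad\qquad\text{splitter: }\ h_1=h_2=-h_3/2. \tag{5}$$

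We call half-edges $1,2$ the *arms* and half-edge $3$ the *stem*. Each edge $(j,k)$ has rational labels $\alpha>0$ and $\beta$, and imposes

$$h_k(s)=-\alpha^3h_j(\alpha s+\beta). \tag{6}$$

The edge is *plain* if $\alpha=1$ and $\beta=0$. The exponent $3$ is dictated by the geometry of Section 4.

**Lemma 3** *There is a planar network, with one marked half-edge, whose equations encode $K$.*

**Proof:** Edges are plain unless stated otherwise.

*Unknowns.* For each scalar unknown $\phi$ of (4), take two complete binary trees of splitters of the same large depth. The stem of each non-root splitter is joined to an arm of its parent, and the two root stems are joined to each other. By (5) and (6), all free arms of the first tree carry one function, which we identify with $\phi$. All free arms of the second carry $-\phi$. The function $\phi$ is so far unrestricted.

*Equations.* Each scalar equation of (4) says that a sum of terms $c\,\phi(\alpha s+\beta)$ vanishes, with $c,\alpha,\beta$ rational and $\alpha>0$. After multiplication by a suitable positive integer, it becomes a sum of $N\ge3$ terms $\pm\alpha^3\phi(\alpha s+\beta)$, with repetitions.

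Take a tree of adders with $N$ free half-edges. Its equations say exactly that the functions on these half-edges sum to zero, and they determine its internal values. For each term, join an unused arm carrying $\mp\phi$ to one of these half-edges by an edge labeled $(\alpha,\beta)$. This imposes the equation. Impose it a second time with all signs reversed. The two trees of each unknown then have equally many unused arms. Join these in pairs, one from each tree, which adds no condition.

*Crossings.* Draw the network with finitely many simple crossings. Cut each edge at its crossings, keeping its labels on the first piece and making the other pieces plain.

Replace each crossing by a ladder with an upper track, a lower track and three rungs. Each rung joins a splitter on one track to an adder on the other. The three splitters are placed as follows.

1. The first is on the upper track, with its stem pointing right.
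2. The second is on the lower track, with the rung as its stem.
3. The third is on the upper track, with its stem pointing left.

If $(a,b)$ enters the upper and lower tracks from the left, then (5) allows exactly the successive values

$$(a,b)\ \longmapsto\ (2a,\,b-a)\ \longmapsto\ (2b,\,a-b)\ \longmapsto\ (b,a).$$

Thus the ladder is planar and has the effect of a crossing.

The flows of the resulting network are in linear bijection with the solutions of (4). Every unknown of (4) occurs on a half-edge. Every half-edge carries a fixed rational combination of functions $\phi(\alpha s+\beta)$ with rational $\alpha>0$ and $\beta$. If we mark a half-edge carrying $f_*$, conditions (E1)–(E3) follow from Lemma 2. $\square$

## 4 A Dominance Constraint for the Network

Fix the network of Lemma 3 and its flows $h^x$. We build a model in which the network equations are forced on every martingale coupling of $X(x)$ and $Y$. Non-negativity of the coupling will then test (E3).

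We write $X\le_{\rm cx}Y$ if $\mathbb E[F(X)]\le\mathbb E[F(Y)]$ for all convex $F:\mathbb R^m\to\mathbb R$. If the means are equal, this is equivalent to $X\succeq_{(2)}Y$. Indeed, a minimum of finitely many affine functions becomes non-decreasing after a linear function is added, and every concave function is a decreasing limit of such minima.

We use the following form of the theorem of Strassen (1965). If $X,Y$ are integrable and $X\le_{\rm cx}Y$, there is a Markov kernel $\Pi$ that carries the law of $X$ to the law of $Y$, such that $\Pi(y,\cdot)$ has mean $y$ for almost every $y$ under the law of $X$.

For $y\in\mathbb R^m$, put $\hat y:=(1,y)$. Affine functions of $y$ are identified with linear functions of $\hat y$.

Let $J$ be a bounded rational interval outside which all the flows $h^x$ vanish. Since $\zeta$ is admissible, some rational affine image $Z$ of $\zeta$ has a density $\lambda'$ with $\lambda'\ge\delta>0$ on $J$. Let $\lambda$ be the law of $Z$. Put $\omega:=1/\lambda'$ on $J$ and $\omega:=0$ elsewhere. Then

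$$0\le\omega\le1/\delta,\qquad \omega(s)\,\lambda(ds)=\mathbf 1_J(s)\,ds. \tag{7}$$

### 4.1 Cells, Ports and Anchors

Draw the network in the grid $\mathbb Z^2$, with edges as internally vertex-disjoint grid paths. We require that the arms of each node leave to the west and east, and the stem to the north. We also require that each edge contain a *jog*, at least two steps from either end. A jog is a single east–west step, preceded and followed by north–south steps.

To obtain such a drawing, start from a polygonal plane drawing and reroute it near the nodes. Either cyclic order can be accommodated, because the arms are interchangeable. Then approximate the edges by axis-parallel lines with rational corners, magnify, and insert a small detour in each edge. We select one jog on each edge.

To each grid point used in the drawing, associate the *cell* $C$ that is the product of the closed unit square centered there with $\mathbb R^{m-2}$. Each step of a path crosses a side of a square at its midpoint $o$. We view $o$ as a point of $\mathbb R^m$ whose remaining coordinates are zero.

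At $o$ we place a *port* $\sigma$, shared by the two adjacent cells. Each of these cells has a weight $\kappa_{C,\sigma}>0$ and an affine parametrization $\ell_{C,\sigma}$ for the port.

* **Transverse ports.** Consider the selected jog of an edge $(j,k)$ with labels $(\alpha,\beta)$. Let $C$ and $C'$ be its two *jog cells*, on the sides of $j$ and $k$ respectively. Put
$$\ell_{C,\sigma}(s)=o+s\tau,\quad\kappa_{C,\sigma}=3,\qquad \ell_{C',\sigma}(s)=o+(\alpha s+\beta)\tau,\quad\kappa_{C',\sigma}=3\alpha^2. \tag{8}$$
If $m=4$, then $\tau:=e_4$ and the port is the whole line. If $m=3$, then $\tau:=\varepsilon e_2$ and the port is the open side of the square. Here $\varepsilon>0$ is a rational number so small that both maps send the support of $\lambda$ into the port. This is the only use of the boundedness of $\zeta$.

* **Straight ports.** At every other step the port is the line $o+\mathbb Re_3$. Both cells use the same weight $\kappa$ and the same map $\ell(s)=o+\kappa se_3$. We take $\kappa=3$ at the stem of a node, $\kappa=\alpha^2$ at the straight port of $C'$, and $\kappa=1$ otherwise.

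The ports are pairwise disjoint, and each meets exactly two cells.

Next we choose rational affine functions $L_C,U_C$ such that, for every port $\sigma$ of $C$,

$$L_C(\ell_{C,\sigma}(s))=\kappa_{C,\sigma},\qquad U_C(\ell_{C,\sigma}(s))=\kappa_{C,\sigma}\,s. \tag{9}$$

In the following list, coordinates are centered at the square of $C$.

1. In the cell of a node, let $L_C=1+4y_2$ and $U_C=y_3$.
2. In a jog cell, let $o'$ be the midpoint of the straight port and $\kappa$ its weight. Let $L_C=\kappa(1\pm4y_1)$, with the sign that gives the value $3\kappa$ on the transverse port. Let $U_C$ be $y_3$ plus an affine function of the other coordinates, chosen to vanish at $o'$ and to satisfy (9) on the transverse port. This is possible because $o'\notin o+\mathbb R\tau$.
3. Every other cell has two straight ports. Let $U_C=y_3$. Let $L_C$ be an affine function of $(y_1,y_2)$ that takes the required values at the two midpoints, and vanishes at an interior point of the square not collinear with them.

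In all cases $L_C$ depends only on $(y_1,y_2)$, its zero line meets the open square, and $\partial U_C/\partial y_3=1$. Therefore $\{L_C=U_C=0\}$ is an affine space of dimension $m-2$ that meets the interior of $C$.

If $C$ is not a splitter cell, choose $m-1$ affinely independent rational points of this space in the interior of $C$. If $C$ is a splitter cell, choose only the point $-e_2/4$, which also lies in this space. The chosen points form the set $G_C$ of *anchors* of $C$.

The *equation of $C$* is the splitter equation in (5) if $C$ is a splitter cell. Otherwise it is $\sum_\sigma h_\sigma=0$, where the sum is over the ports of $C$.

**Lemma 4** *For any $s\in\mathbb R$, real numbers $(h_\sigma)$ satisfy the equation of $C$ if and only if*

$$\sum_\sigma\frac{h_\sigma}{\kappa_{C,\sigma}}\,\hat\ell_{C,\sigma}(s)\ \in\ \operatorname{span}\{\hat g:g\in G_C\}. \tag{10}$$

**Proof:** If $C$ is not a splitter cell, the span is the common kernel of $L_C$ and $U_C$ in $\mathbb R^{m+1}$. By (9), these functionals take the values $\sum h_\sigma$ and $s\sum h_\sigma$ on the left side of (10).

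For a splitter with anchor $g$, condition (10) says that $\sum_\sigma h_\sigma(\ell_{C,\sigma}(s)-g)/\kappa_{C,\sigma}=0$. Omitting a zero fourth coordinate when $m=4$, the three vectors in this sum are

$$(-\tfrac12,\tfrac14,s),\qquad(\tfrac12,\tfrac14,s),\qquad(0,\tfrac14,s).$$

Their linear relations are exactly the multiples of $(1,1,-2)$. $\square$

Given functions $h_{C,\sigma}\in\mathcal L$, define the *load* of $C$ on $\sigma$ to be the image under $\ell_{C,\sigma}$ of the signed measure $h_{C,\sigma}(s)\,ds/\kappa_{C,\sigma}$. Call the family *balanced* if it satisfies the equation of every cell and the two loads on every port cancel.

**Lemma 5** *Restriction to the node cells is a bijection from balanced families to flows. On the transverse port of an edge $(j,k)$, the two functions of a balanced family are $h_j$ and $h_k$.*

**Proof:** Cancellation on a straight port means that its two functions are opposite. The equation of a two-port cell means the same for the two functions of that cell. So $h_j$ and $h_k$ propagate along the edge, and each arrives unchanged at the transverse port. By (8), the sum of the loads there is the image under $\ell_{C',\sigma}$ of

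$$\tfrac13\big(\alpha h_j(\alpha s+\beta)+\alpha^{-2}h_k(s)\big)\,ds .$$

It vanishes exactly when (6) holds. $\square$

### 4.2 The Outcome and the Benchmark

Extend $h^x$ to a balanced family. By Lemma 4, there are unique coefficients $\gamma_g^x(s)$ with

$$\sum_\sigma\frac{h^x_{C,\sigma}(s)}{\kappa_{C,\sigma}}\,\hat\ell_{C,\sigma}(s)=\sum_{g\in G_C}\gamma^x_g(s)\,\hat g. \tag{11}$$

Each $\gamma_g^x$ is a fixed rational combination of the functions $h^x_{C,\sigma}(s)$ and $sh^x_{C,\sigma}(s)$. By (E2), it is bounded and vanishes outside $J$, and $\bar\gamma_g(x):=\int\gamma^x_g(s)\,ds$ is a rational affine function of $x$. The first coordinate of (11) shows that $\sum_{g\in G_C}\bar\gamma_g(x)$ involves only zeroth moments. This sum is therefore independent of $x$.

Choose a rational $W$ that exceeds all the numbers

$$\frac{|h^x_{C,\sigma}(s)|}{\delta\,\kappa_{C,\sigma}}\qquad\text{and}\qquad|\bar\gamma_g(x)|+\frac{|\gamma^x_g(s)|}{\delta},\qquad x\in Q,\ s\in J. \tag{12}$$

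Set $w_{C,\sigma}:=0$ for the pair $(C,\sigma)$ that represents the marked half-edge, and $w_{C,\sigma}:=W$ for all other pairs. Write $[y]$ for the unit mass at $y$. For every $x\in\mathbb R^n$, define the signed measures

$$\pi^x_{C,s}:=\sum_\sigma\Big(w_{C,\sigma}+\frac{\omega(s)h^x_{C,\sigma}(s)}{\kappa_{C,\sigma}}\Big)[\ell_{C,\sigma}(s)]+\sum_{g\in G_C}\big(W+\bar\gamma_g(x)-\omega(s)\gamma^x_g(s)\big)[g]. \tag{13}$$

By (11), the terms containing $\omega$ contribute nothing to the mass or the first moment. Hence

$$\int\hat y\;\pi^x_{C,s}(dy)=\sum_\sigma w_{C,\sigma}\hat\ell_{C,\sigma}(s)+\sum_{g\in G_C}(W+\bar\gamma_g(x))\,\hat g=:T_C\,\hat\xi_C(x,s). \tag{14}$$

Here $T_C$ is a positive rational constant, and $\xi_C$ is a rational affine function of $(x,s)$.

Now integrate (13) against $\lambda$ and sum over the cells. By (7), the terms containing $h^x$ become the loads, which cancel. The terms containing $\gamma_g^x$ cancel $\bar\gamma_g(x)$. We obtain

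$$\sum_C\int\pi^x_{C,s}\,\lambda(ds)=\sum_{C,\sigma}w_{C,\sigma}\operatorname{Law}(\ell_{C,\sigma}(Z))+W\sum_C\sum_{g\in G_C}[g]=:\nu. \tag{15}$$

The measure $\nu$ is non-negative and independent of $x$. Its mass is $T:=\sum_CT_C$.

We can now define the model:

* $X(x)$ equals $\xi_C(x,Z)$ with probability $T_C/T$.
* $Y$ has law $\nu/T$. That is, it equals $\ell_{C,\sigma}(Z)$ with probability $w_{C,\sigma}/T$, and each anchor with probability $W/T$.

This is a $\zeta$-model. By (14) and (15), $\mathbb E[X(x)]=\mathbb E[Y]$ for all $x$.

### 4.3 The Feasible Region

**Proposition 1** *For this model, $X(x)\succeq_{(2)}Y$ if and only if $x\in K$.*

**Proof:** ($\Leftarrow$) Let $x\in K$. By (12) and (E3), all coefficients in (13) are non-negative. Jensen's inequality, (14) and (15) give $X(x)\le_{\rm cx}Y$.

($\Rightarrow$) Let $\Pi$ be the kernel given by Strassen's theorem, and put $\pi_{C,s}:=T_C\,\Pi(\xi_C(x,s),\cdot)$. For $\lambda$-almost every $s$, this non-negative measure has the same mass and first moment as $\pi^x_{C,s}$. Define

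$$\pi_C:=\int\pi_{C,s}\,\lambda(ds),\qquad\pi^x_C:=\int\pi^x_{C,s}\,\lambda(ds),\qquad\rho_C:=\pi_C-\pi_C^x.$$

Then $\sum_C\pi_C=\nu$, and

$$\sum_C\rho_C=0,\qquad\int\hat y\,\rho_C(dy)=0\quad\text{for every }C. \tag{16}$$

We show in four steps that $\pi_{C,s}$ agrees with $\pi^x_{C,s}$ on the ports.

*Step 1: mass stays in its cell.* If the square of $C$ has center $z\in\mathbb Z^2$, let $F_C(y):=2(z_1y_1+z_2y_2)-\|z\|_2^2$. Let $F$ be the maximum of these expressions over all $z\in\mathbb Z^2$. Then $F\ge F_C$, with equality exactly on $C$. Since $\pi_C^x$ is concentrated on $C$, (16) gives

$$\sum_C\int(F-F_C)\,d\pi_C=\sum_C\int(F-F_C)\,d\rho_C=0.$$

Hence $\pi_C$ is concentrated on $C$. As $\pi_C\le\nu$, it is concentrated on the ports and anchors of $C$.

*Step 2: the differences on transverse ports have zero moments.* Each anchor belongs to one cell and each port to two. By (16), $\rho_C$ vanishes at the anchors, and $\rho_C=-\rho_{C'}$ on a port shared by $C$ and $C'$.

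Let $C$ be a jog cell, with transverse port $\sigma$ through $o$ and straight port through $o'$. The vectors $\hat o,(0,\tau),\hat o',(0,e_3)$ are linearly independent, because $o'-o$ has a non-zero first coordinate. The integral of $\hat y$ against $\rho_C$ over $\sigma$ lies in the span of the first two vectors. The integral over the straight port lies in the span of the last two. Their sum is zero by (16), so

$$\int_\sigma\hat y\,\rho_C(dy)=0. \tag{17}$$

*Step 3: the parameter $s$ is preserved.* On the ports and anchors of $C$, define $\varphi_C(\ell_{C,\sigma}(t)):=\kappa_{C,\sigma}t^2$ and $\varphi_C(g):=0$. The integrals of $\varphi_C$ below are finite because $\zeta$ has finite variance. By (9), the function

$$\Delta_{C,s}:=\varphi_C-2sU_C+s^2L_C$$

equals $\kappa_{C,\sigma}(t-s)^2$ at $\ell_{C,\sigma}(t)$ and vanishes at the anchors. Its integral against $\pi^x_{C,s}$ is therefore zero. Since $\pi_{C,s}-\pi_{C,s}^x$ annihilates affine functions,

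$$\sum_C\iint\Delta_{C,s}\,d\pi_{C,s}\,\lambda(ds)=\sum_C\int\varphi_C\,d\rho_C=\sum_\sigma\int_\sigma(\varphi_C-\varphi_{C'})\,d\rho_C. \tag{18}$$

In the last sum, $C$ and $C'$ denote the two cells of $\sigma$.

On a straight port, $\varphi_C=\varphi_{C'}$. On a transverse port, (8) shows that $\varphi_C-\varphi_{C'}$ takes the value

$$3(\alpha t+\beta)^2-3\alpha^2t^2$$

at $\ell_{C',\sigma}(t)$. This is affine in $t$, so its integral vanishes by (17). Thus (18) equals zero. Since $\Delta_{C,s}\ge0$ and $\pi_{C,s}\ge0$, for $\lambda$-almost every $s$ the measure $\pi_{C,s}$ is concentrated on $G_C$ and the points $\ell_{C,\sigma}(s)$.

*Step 4: the difference is a flow.* Define

$$h_{C,\sigma}(s):=\kappa_{C,\sigma}\,\lambda'(s)\,(\pi_{C,s}-\pi^x_{C,s})(\{\ell_{C,\sigma}(s)\}).$$

These functions are bounded in absolute value by a multiple of $\lambda'$, so they belong to $\mathcal L$. The measure $\pi_{C,s}-\pi^x_{C,s}$ has zero mass and zero first moment. By Step 3 and Lemma 4, the functions $h_{C,\sigma}$ satisfy the equation of $C$. Their loads are the restrictions of $\rho_C$ to the ports, and these cancel by Step 2.

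By Lemma 5 they define a flow, and by (17) all moments of this flow vanish. Condition (E1) shows that the flow is zero. At the marked pair $(C,\sigma)$, where $w_{C,\sigma}=0$, we conclude that

$$\omega(s)h^x_{C,\sigma}(s)/\kappa_{C,\sigma}=\pi_{C,s}(\{\ell_{C,\sigma}(s)\})\ge0\qquad\text{for }\lambda\text{-almost every }s.$$

By (7), the marked component of $h^x$ is non-negative. Hence $x\in K$ by (E3). $\square$

Proposition 1 proves part 1 of Theorem 1. The construction is effective. It uses the polynomial $\Phi$, a finite drawing, rational linear algebra, and bounds on the flows that follow from $\|M_wv(x)\|_\infty\le\|v(x)\|_\infty$. About $\zeta$ it needs only finitely many rational constants: an interval, a lower bound for the density there and, when $m=3$, a bound for $|\zeta|$.

## 5 Consequences for Uncertain Linear Programs

### 5.1 Examples

Let $\zeta$ and $m$ be as in part 1 of Theorem 1. Fix a recursively enumerable, undecidable set $E$ of positive integers.

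**Corollary 1**

1. *There is a fixed $\zeta$-model with $m$ criteria, two variables and equal means for which no algorithm decides whether a given rational point is feasible.*
2. *The limit of every bounded, computable, non-decreasing sequence of rationals is the optimal value of an instance of* (GULP) *with $m$ criteria and one variable. Some of these values cannot be approximated to arbitrary prescribed precision by any algorithm.*

**Proof:** For part 1, apply Theorem 1 to

$$K=\Big\{x\in[0,1]^2:\ x_2-\frac{2x_1}{k}+\frac1{k^2}\ge\frac1{k^2(k+1)^2}\ \text{ for all }k\in E\Big\}.$$

At $x=(1/j,1/j^2)$, with $j$ a positive integer, the left side is $(1/j-1/k)^2$. The inequality fails exactly when $j=k$. So this point is feasible if and only if $j\notin E$.

For part 2, let $a$ be the limit and take an integer $R>|a|$. The interval $[a,R]$ is effectively closed, and we minimize $x$ over it. The number $\sum_{k\in E}4^{-k}$ is a limit of this kind that is not computable (Specker, 1949). $\square$

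Part 1 gives undecidability for several comparison problems that involve no optimization.

**Corollary 2** *Each of the following is undecidable. In the first three cases this holds for pairs with equal means, and hence also for $X\le_{\rm cx}Y$.*

1. *Whether $X\succeq_{(2)}Y$, for finite Gaussian mixtures in $\mathbb R^4$ with rational parameters and covariance matrices of rank at most one. The benchmark, the weights and the covariance matrices can all be fixed, so that only the component means of $X$ are input.*
2. *Whether $X\succeq_{(2)}Y$, for random vectors in $\mathbb R^3$ that are rational piecewise affine functions of one uniform variable on $[0,1]$.*
3. *Whether $X\succeq_{(2)}Y$, for random vectors in $\mathbb R^4$ with compactly supported, rational piecewise affine densities.*
4. *Whether one statistical experiment is at least as informative as another in Blackwell's sense, when each consists of four rational piecewise affine densities on $[0,1]$.*

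**Proof:** Parts 1 and 2 follow from Corollary 1, with Gaussian and uniform noise respectively. For part 2, assign to each scenario a subinterval of $[0,1]$ whose length is its probability.

For part 3, take $X,Y$ from part 2. Let $V$ be independent of them and uniform on the simplex $\{0\le v_1\le v_2\le v_3\le v_4\le1\}$. Put $X':=(X,0)+V$ and $Y':=(Y,0)+V$. In each scenario the density at $y$ is proportional to the length of a set of the form $\{t\in[0,1]:y-b-tr\text{ lies in the simplex}\}$. This is a rational piecewise affine function of $y$.

Clearly $X\le_{\rm cx}Y$ implies $X'\le_{\rm cx}Y'$. Conversely, take a martingale coupling of $X'$ and $Y'$. The fourth coordinates have the same second moment, so they are equal almost surely. Condition on this common coordinate being at most $t$, and apply Jensen's inequality to the first three coordinates. Letting $t\downarrow0$ gives $X\le_{\rm cx}Y$.

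For part 4, again take $X,Y$ from part 2, as functions on $[0,1]$. Choose a rational tetrahedron that contains their ranges and has their common mean as its centroid. Let $\beta_1,\dots,\beta_4$ be its barycentric coordinates. Then $(4\beta_i(X))_i$ and $(4\beta_i(Y))_i$ are experiments of the stated form. Under the uniform prior, their posteriors have the laws of $\beta(X)$ and $\beta(Y)$. By Blackwell (1953), the second experiment is at least as informative as the first if and only if $\beta(X)\le_{\rm cx}\beta(Y)$, that is, $X\le_{\rm cx}Y$. $\square$

### 5.2 Comparison with Polyhedral Dominance

For uniform noise, none of these phenomena occurs under $\mathcal P$-dominance. The same is true if the utilities have a bounded number of pieces. Let $\mathcal U_k$ be the class of minima of $k$ non-decreasing affine functions.

**Proposition 2** *Let $\zeta$ be uniform on $[0,1]$. For every $\zeta$-model, rational polyhedron $\mathcal P$ and integer $k\ge1$, the sets*

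$$\{x:X(x)\succeq_{(\mathcal P)}Y\}\qquad\text{and}\qquad\{x:\mathbb E[u(X(x))]\ge\mathbb E[u(Y)]\ \text{ for all }u\in\mathcal U_k\}$$

*are semialgebraic. Descriptions with rational coefficients can be computed from the data.*

**Proof:** Let $u$ be a minimum of $k$ affine functions. In each scenario, the expected utility is the integral over $[0,1]$ of a minimum of $k$ affine functions of $\zeta$. Their coefficients are polynomials in $x$ and in the coefficients of $u$.

The value of this integral is defined by a first-order formula over the real field. The formula asserts that $[0,1]$ splits into $k$ possibly degenerate intervals, on each of which one function is minimal, and it adds the corresponding signed trapezoid areas. Both sets arise by universal quantification over the coefficients of $u$. For the first set we use $u(y)=\min\{v^Ty-t,0\}$ with $v\in\mathcal P$ and $t\in\mathbb R$. Effective quantifier elimination (Tarski, 1951) completes the proof. $\square$

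Together with part 2 of Corollary 2, this shows that no algorithm can compute, from such a pair $X,Y$ in $\mathbb R^3$, a number $k$ for which testing $\mathcal U_k$ decides (1).

## 6 Conclusions

We have characterized the compact feasible regions of uncertain linear programs with a general second-order dominance constraint and one admissible, computable noise variable. With four criteria, or three if the noise is bounded, they are exactly the compact convex effectively closed sets. The simple test whose absence motivated polyhedral dominance therefore cannot exist in algorithmic form for these models. Under uniform noise, polyhedral dominance itself remains decidable.

These results concern exact dominance. The constructed models have equal means and so are not strictly feasible, and nothing here rules out algorithms that permit a positive violation of the constraint. The proof does not cover two criteria, three criteria with unbounded noise, or Gaussian mixtures with non-singular covariance matrices. We leave these cases open.

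## Appendix

**Proof of part 2 of Theorem 1:** For concave $u$, the function $x\mapsto\mathbb E[u(X(x))]$ is concave. Hence the feasible region is convex.

Suppose that $x$ is infeasible, and let $u$ violate (1). Take supporting affine functions of $u$ at a countable dense set of points. Their finite minima are non-decreasing functions that converge to $u$ from above. By monotone convergence, one of these minima also violates (1). By integrability, we may perturb its coefficients to rational values, keeping the slopes non-negative and the violation strict.

Now let $u$ be any such rational function and let $x^0$ be rational. The number

$$\mathbb E[u(Y)]-\mathbb E[u(X(x^0))] \tag{19}$$

is an explicit rational combination of $1$, $\mathbb E[\zeta]$ and finitely many numbers $\mathbb E[(\zeta-t)_+]$ with $t\in\mathbb Q$. It can therefore be approximated to any precision. As a function of $x^0$, it has a rational Lipschitz constant $\Lambda_u>0$ for the maximum norm, computable from $u$ and the matrices $A^j$.

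Enumerate the triples $(u,x^0,\epsilon)$, with $\epsilon>0$ rational, for which (19) exceeds $\Lambda_u\epsilon$. For each, list the open box of radius $\epsilon$ about $x^0$. Every listed box consists of infeasible points. Every infeasible point strictly violates the inequality for some rational $u$, so it lies in a listed box. Thus the feasible region is effectively closed. $\square$
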